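\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\na}{\nabla}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Speed limits for swarm gradient dynamics:\\ the worst case on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The swarm gradient dynamics of Bolte, Miclo and Villeneuve replace the entropy in simulated annealing by another convex penalization. We determine how fast these mean-field dynamics can be on the flat $d$-dimensional torus, starting from the uniform law, in the worst case over potentials with Hessian bounded by one. For every admissible penalization and every schedule, accuracy $\eps$ requires a time of order at least $\eps^{-\max(1,d/2-1)}$. The time integral of the inverse temperature must be of order at least $\eps^{-\max(2,d/2)}$, the schedule being assumed nondecreasing when $d\le3$. Both exponents are optimal, since power-like penalizations approach them. For a range of such penalizations, including those of Bolte, Miclo and Villeneuve, we find the worst-case complexity over nondecreasing schedules up to constant factors, in every dimension. For nondecreasing schedules, one fixed $C^2$ potential already rules out any better exponent in time.
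\end{abstract}

\tableofcontents

\section{Introduction}
Simulated annealing finds the global minimum of a nonconvex function, but its inverse temperature may only grow logarithmically \cite{hajek,hks}. Bolte, Miclo and Villeneuve \cite{bmv} proposed to let the noise felt by a particle depend on the density of the population around it. On the circle, and for one family of such dependences, they proved convergence with an inverse temperature growing like a small power of time. Their method leaves two functions to be chosen, the penalization and the schedule. This paper determines how much can be gained by choosing them well.

We consider the problem
\begin{equation}\min_M U,\tag{$\mathcal P$}\end{equation}
where $M=(\R/\Z)^d$ is endowed with its Lebesgue measure $\ell$, and $U$ ranges over
\[
\cC:=\{U\in C^2(M):\ \|\na^2U(x)\|_{\rm op}\le1\text{ for all }x\in M\}.
\]

\paragraph{Swarm gradient dynamics and their two clocks}
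Given a convex penalization $\varphi$ and an inverse temperature $\beta_t>0$, the dynamics of \cite{bmv}, started from the uniform law, reads
\begin{equation}\label{pde}
\pa_t\rho=\dive\big(\rho\,\na(\beta_tU+\varphi'(\rho))\big),\qquad\rho_0=1.
\end{equation}
Simulated annealing is the case $\varphi'=\ln$. We are interested in the error
\[
\err(t):=\int_MU\rho_t\,d\ell-\min_MU.
\]
The effort spent can be measured by the time $t$, as in \cite{bmv}, or by the \emph{gradient time}
\[
s(t):=\int_0^t\beta_\tau\,d\tau .
\]
This is the clock in which the drift is $-\na U$. It is unaffected by the trivial acceleration of \eqref{pde} which multiplies the right-hand side by a constant.

\paragraph{The best possible exponents}
Set
\[
\kappa_*:=\max(1,d/2-1).
\]
Theorem~\ref{t:lower} applies to every penalization allowed in \cite{bmv} whose second derivative is locally Lipschitz. It says that, on suitable smooth potentials of $\cC$, reaching $\err(t)\le\eps$ requires
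\[
t\ge c\,\eps^{-\kappa_*},\qquad\text{respectively}\qquad s(t)\ge c\,\eps^{-\kappa_*-1}.
\]
The schedule may depend on $U$ and $\eps$. It is arbitrary, except in the second bound for $d\le3$, where it is nondecreasing. Neither exponent can be raised (Corollary~\ref{c:opt}). Four is thus a critical dimension for the whole class of methods.

Optimality comes from an exact result for the penalizations $\varphi_{m,q}$ obtained by gluing a power $m\in(0,1)$ at low densities to a power $q\ge1+m$ at high densities. Theorem~\ref{t:exact} gives their worst-case complexity over nondecreasing schedules, up to constant factors and in both clocks, together with an optimal schedule. The family studied in \cite{bmv} is $q=2$, $m<1/2$. On the circle, its optimal worst-case rate and an optimal schedule are
\[
\err(t)\asymp t^{-\frac{2(1-m)}{2+m}},\qquad\beta_t\asymp t^{\frac{3(1-m)}{2+m}},
\]
whereas the schedules of \cite{bmv} grow more slowly than $t^{1/6}$. In any dimension this family approaches the best exponent in time as $m\to0$. However, its worst-case gradient time is always of larger order than $\eps^{-d}$, the square of the cost of a grid search. Finally, Theorem~\ref{t:single} shows that for nondecreasing schedules the exponents in time cannot be improved by letting the constants depend on $U$.

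All the results concern the mean-field equation \eqref{pde}, and the constants depend on $d$ and $\varphi$. We do not study particle approximations.

\paragraph{The key to the exponents: filling a crater}
The following picture guides the proofs. Consider a plain at height $0$ and a volcano whose parabolic crater reaches down to $-\eps$. The part of the crater lying below the plain has volume about $\eps^{d/2}$. It can hold the swarm only when $\beta\gtrsim\varphi'(\eps^{-d/2})/\eps$. For $\varphi_{m,q}$, the density on the wall at distance $r$ from the bottom is then about $(\beta r^2)^{-p}$, where $p=1/(1-m)$. The wall behaves as a conductor of resistance
\[
\beta^p\int_{\sqrt\eps}^1r^{2p+1-d}\,dr
\]
under a voltage $\beta\eps$. The bottleneck is at the rim if $d<2p+2$ and near the bottom if $d>2p+2$. Letting $p$ decrease to $1$ produces the dimension four.

\paragraph{Related works}
The closest work is \cite{bmv}, to which the model and the glued penalizations are due. Convergence is deduced there from a functional inequality, proved on the circle and conjectured more widely. Our upper bound does not go through that inequality. Le and Miclo \cite{lemiclo} obtain convergence and polynomial upper bounds on finite sets, with $m<0$. Huang and Malik \cite{huangmalik} study a density-dependent noise on $\R^d$ at fixed temperature. Aubert \cite{aubert} records the extension of \cite{bmv} to higher dimensions as an open problem, and obtains arbitrarily fast cooling by adding a drift computed from the curve of equilibria. Such controlled equations are not of the form \eqref{pde}. We know of no earlier lower bound on the worst-case complexity of swarm gradient dynamics. For classical annealing on a fixed finite landscape, the optimal convergence exponent was found by Catoni \cite{catoni}.

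On $\cC$, a grid search uses $O(\eps^{-d/2})$ evaluations, and no black-box method does better; see Nemirovski and Yudin \cite{ny}. That lower bound does not apply to \eqref{pde}, which reads $\na U$ at all points simultaneously, but we borrow from it the narrow bump of Proposition~\ref{p:needle}. The electrical picture above is customary in metastability \cite{bdh}. Our analytic tools are classical: $L^1$ comparison \cite{vazquez}, Kruzhkov-type entropies built on stationary solutions \cite{ap}, truncations in the manner of De Giorgi \cite{lsu}, bounds on Lebesgue norms in the manner of \cite{alikakos}, and estimates of volume by capacity \cite{mazya}.

\section{Presentation of the problem}

\subsection{Potentials, penalizations and schedules}
A \emph{schedule} is a $C^1$ function $\beta:\R_+\to(0,+\infty)$. The following assumptions are in force throughout.

\medskip\noindent
{\bf Assumption (A).} The potential $U$ belongs to $\cC$.

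\medskip\noindent
{\bf Assumption (B).} The function $\varphi:[0,+\infty)\to\R$ is continuous. On $(0,+\infty)$ it has a positive and locally Lipschitz second derivative, and $\varphi'(0+)=-\infty$.

\medskip
Penalizations satisfying (B) are called \emph{admissible}. Adding an affine function, we normalize $\varphi(1)=\varphi'(1)=0$. Let $\psi$ be the inverse of $\varphi'$, defined on $(-\infty,\sup\varphi')$, and put
\[
P(r):=\int_0^ru\varphi''(u)\,du=r\varphi'(r)-\varphi(r)+\varphi(0).
\]
Then $\psi$ is increasing, $\psi(0)=1$ and $(P\circ\psi)'=\psi$. Consequently
\begin{equation}\label{psiint}
\int_0^\infty\psi(-u)\,du=P(1)<\infty,\qquad u\,\psi(-u)\le P(1)\quad(u\ge0).
\end{equation}
Equation \eqref{pde} becomes $\pa_t\rho=\beta_t\dive(\rho\na U)+\Delta P(\rho)$. In terms of $z=P(\rho)$ it is
\begin{equation}\label{zeq}
\pa_tz=f_1(z)\Delta z+\beta_t\na U\cdot\na z+\beta_tf_2(z)\Delta U,
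\end{equation}
where $f_1(P(r))=P'(r)$ and $f_2(P(r))=rP'(r)$ define positive, locally Lipschitz functions.

Since $|\Delta U|\le d$, the maximum principle gives the a priori bounds $e^{-d\,s(t)}\le\rho_t\le e^{d\,s(t)}$. The equation is therefore uniformly parabolic on bounded time intervals, and the classical theory \cite[Chapters III--V]{lsu} applies. There is a global positive solution such that $\pa_tz$ and $\na^2z$ are locally integrable to every finite power and $\na z$ is continuous. If $U$ is smooth, $\pa_tz$ and $\na^2z$ are continuous as well. Mass is conserved, and uniqueness follows from the proof of Lemma~\ref{l:comp} below.

We write $\rho_t(A)=\int_A\rho_t\,d\ell$, and $|x|$ for the distance from $x$ to $0$ in $M$. Integrals without a domain are over $M$ with respect to $\ell$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$ and $\varphi$, which may change from line to line. We fix a smooth nonincreasing function $\chi$ on $\R_+$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,+\infty)$ and $|\chi'|\le2$.

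\subsection{A comparison principle}
Let $\nu$ be a positive $C^1$ function of $(t,x)$ such that $P(\nu)$ has continuous second derivatives in $x$. Its mass is arbitrary. Its \emph{residual} is
\[
\cN[\nu]:=\pa_t\nu-\beta_t\dive(\nu\na U)-\Delta P(\nu).
\]
The main example, for $k\in\R$ and $W\in C^2(M)$, is
\begin{equation}\label{resid}
\nu=\psi\big(k+\beta_t(W-U)\big),\qquad\cN[\nu]=\pa_t\nu-\beta_t\dive(\nu\na W).
\end{equation}

\begin{lem}[$L^1$ comparison]\label{l:comp}
For almost every $t$,
\[
\frac{d}{dt}\int(\nu-\rho)_+\le\int\cN[\nu]_+\qquad\text{and}\qquad\frac{d}{dt}\int(\rho-\nu)_+\le\int\cN[\nu]_- .
\]
\end{lem}
\begin{proof}
Put $w=P(\nu)-P(\rho)$, so that $\{\nu>\rho\}=\{w>0\}$. Then
\[
\frac{d}{dt}\int(\nu-\rho)_+=\int_{\{w>0\}}\cN[\nu]+\int_{\{w>0\}}\Delta w+\beta_t\int\dive\big((\nu-\rho)_+\na U\big).
\]
The last integral vanishes. The middle one is the limit as $n\to\infty$ of $\int\min(1,nw_+)\Delta w\le0$. The second inequality is obtained in the same way.
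\end{proof}

\section{Speed limits for all penalizations}

\subsection{Main theorem}
\begin{theorem}[Universal lower bounds]\label{t:lower}
Let $d\ge1$ and let $\varphi$ be admissible. There is $c>0$ such that, for every small enough $\eps>0$, each of the following assertions holds for some smooth $U\in\cC$.
\begin{enumerate}[(i)]
\item For every schedule, $\err(t)\le\eps$ implies $t\ge c\,\eps^{-\max(1,d/2-1)}$.
\item For every nondecreasing schedule, and for every schedule if $d\ge4$, $\err(t)\le\eps$ implies $s(t)\ge c\,\eps^{-\max(2,d/2)}$.
\end{enumerate}
\end{theorem}

\subsection{Three landscapes}

\paragraph{A needle}
Here the minimum is hard to find because its basin is small.

\begin{pro}[Lower bounds for a needle]\label{p:needle}
For small $\eps$ there is a smooth $U\in\cC$ such that, for every schedule, $\err(t)\le\eps$ implies $s(t)\ge c\,\eps^{-d/2}$ and $t\ge c\,\eps^{1-d/2}$.
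\end{pro}
\begin{proof}
Take $U=-4\eps\chi(|x|/R)$ and $R=C\sqrt\eps$, with $C$ so large that $U\in\cC$. If $\err(t)\le\eps$, then $\rho_t(|x|\ge4R)\le1/4$, while $\ell(|x|\ge4R)\ge3/4$ for small $\eps$. For $\eta\in(0,1]$ define a time-independent function $\nu\le1$ by
\[
P(\nu)=P(1)-\big(P(1)-P(\eta)\big)\chi\big(|x|/(2R)\big).
\]
It equals $\eta$ on the support of $U$ and $1$ on $\{|x|\ge4R\}$. By Lemma~\ref{l:comp},
\[
\frac12\le\int(\nu-\rho_t)_+\le\eta\,s(t)\|\Delta U\|_1+t\,\|\Delta P(\nu)\|_1
\le C\eta R^d s(t)+C\big(P(1)-P(\eta)\big)R^{d-2}\,t.
\]
Take $\eta=1$ for the first bound and let $\eta\to0$ for the second.
\end{proof}

\paragraph{Two wells}
Here the minimum is hard to distinguish from a competitor.

\begin{pro}[Lower bound for a tilted double well]\label{p:wells}
For small $\eps$ there is a smooth $U\in\cC$ such that, for every schedule, $\err(t)\le\eps$ implies $t\ge c/\eps$.
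\end{pro}
\begin{proof}
If $U$ depends on one coordinate only, so does $\rho$. We may thus assume $d=1$. Let $\delta=4\eps$ and $V(x)=-\cos(4\pi x)/(32\pi^2)$. Let $W=\delta W_1$, where $W_1:M\to[0,1]$ is a fixed smooth even function, equal to $0$ for $|x|\le1/8$ and to $1$ for $|x|\ge3/8$. For small $\eps$, the potential $U=V+W$ belongs to $\cC$ and satisfies $U-\min U\ge\delta$ on $\{|x|\ge1/4\}$.

Let $\bar\rho$ solve \eqref{pde} with the potential $V$ and the same schedule. By uniqueness, $\rho$ is even and $\bar\rho$ is symmetric about both $0$ and $1/4$. In particular $\bar\rho_t([0,1/4])=1/4$.

\smallskip\noindent
\emph{Step 1: $\bar\rho_t$ is nonincreasing on $[0,1/4]$.} Put $z=P(\bar\rho)$ and $y=\pa_xz$. The function $y$ vanishes at $t=0$ and at $x\in\{0,1/4\}$. By \eqref{zeq}, in the weak sense,
\[
\pa_ty=\pa_x\big(f_1(z)\pa_xy\big)+\beta_t\big(V'\pa_xy+V''y+V''\pa_x[f_2(z)]+V'''f_2(z)\big).
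\]
On $[0,1/4]$ we have $V'''\le0$. On bounded time intervals $|\pa_x[f_2(z)]|$ is at most a constant times $|y|$. Testing against $y_+$ and using Gronwall's lemma gives $y_+=0$.

\smallskip\noindent
\emph{Step 2: the density on the barrier.} By Step 1, $\bar\rho_t\le8$ on $[1/32,1/4]$. Fix a smooth function $f$ whose derivative is nonnegative, supported in $[1/32,3/16]$, and at least $1$ on $[1/16,1/8]$. Since $V'>0$ on $(0,1/4)$,
\[
\frac d{dt}\int_0^{1/4}f\bar\rho=-\beta_t\int_0^{1/4}f'V'\bar\rho+\int_0^{1/4}f''P(\bar\rho)\le-c\,\beta_t\bar\rho_t(1/8)+CP(8).
\]
The differentiated quantity is bounded, whence
\begin{equation}\label{barrier}
\int_0^t\beta_\tau\bar\rho_\tau(1/8)\,d\tau\le C(1+t).
\end{equation}

\smallskip\noindent
\emph{Step 3: the effect of the tilt.} The function $G(t,x)=\int_0^x(\rho_t-\bar\rho_t)$ vanishes at $t=0$ and at $x\in\{0,1/2\}$, and
\[
\pa_tG=\pa_x\big(P(\rho)-P(\bar\rho)\big)+\beta_tU'(\rho-\bar\rho)+\beta_tW'\bar\rho .
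\]
At an interior maximum of $G(t,\cdot)$ we have $\rho=\bar\rho$ and $\pa_x\rho\le\pa_x\bar\rho$, so that $\pa_tG\le\beta_tW'\bar\rho$. On $[0,1/2]$ the support of $W'$ lies in $[1/8,3/8]$, where $\bar\rho_t\le\bar\rho_t(1/8)$. The locally Lipschitz function $t\mapsto\max_{[0,1/2]}G(t,\cdot)$ thus has derivative at most $C\delta\beta_t\bar\rho_t(1/8)$ almost everywhere. By \eqref{barrier}, $G\le C\delta(1+t)$.

Finally $\err(t)\ge\delta\rho_t(|x|\ge1/4)=\delta\big(1/2-2G(t,1/4)\big)$. Hence $\err(t)\le\eps$ forces $1/8\le G(t,1/4)\le C\delta(1+t)$.
\end{proof}

\paragraph{A crater}
Let $0<a\le1/8$ and $0<\delta\le a^3/64$, and set $R_0:=\sqrt{\delta/a}\le a/8$. We say that $U\in\cC$ has an \emph{$(a,\delta)$-crater} if
\begin{enumerate}[(a)]
\item $U(x)=a|x|^2-\delta$ for $R_0\le|x|\le a$;
\item $U(x)\ge0$ for $|x|\ge a$, and the plain $\Pi:=\{|x|\ge a,\ U=0\}$ has measure at least $a$;
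\item $-2\delta\le\min U\le-\delta$.
\end{enumerate}
To build examples, let $r\in(0,1/2]$, assume
\begin{equation}\label{asmall}
a\le\min\big(r/4,\ \ell(r/2\le|x|\le r)\big),
\end{equation}
and put
\begin{equation}\label{block}
U_{r,a,\delta}(x):=\chi(4|x|/r)\Big[a|x|^2\big(1-\chi(2|x|/R_0)\big)-\delta\Big].
\end{equation}
This smooth function vanishes for $|x|\ge r/2$ and equals its minimum $-\delta$ for $|x|\le R_0/2$. Since $\delta\le ar^2$, its Hessian is bounded by $C_da$, where $C_d$ depends only on $d$. It has an $(a,\delta)$-crater as soon as $C_da\le1$.

The inverse temperature below which the crater is too small to be useful is
\begin{equation}\label{betastar}
\beta_*:=\frac{\varphi'(1+X)}{2\delta},\qquad\text{where }X:=\frac a4\,(2R_0)^{-d}\ge1.
\end{equation}

\begin{pro}[The mass must cross the wall at low temperature]\label{p:crater}
Let $U$ have an $(a,\delta)$-crater and let the schedule be nondecreasing. Let $W\in C^2(M)$ satisfy $W\le\min(U,0)$ and $W=0$ on $\Pi$, and set
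\[
\Phi_W(b):=\big\|\dive\big(\psi(b(W-U))\na W\big)\big\|_1 .
\]
If $\err(t)\le a\delta/2$, then
\begin{equation}\label{cross}
\int_0^t\mathbf 1_{\{\beta_\tau\ge\beta_*\}}\,\beta_\tau\Phi_W(\beta_\tau)\,d\tau\ge\frac a4 .
\end{equation}
In particular, for every $R\in[2R_0,a/2]$,
\begin{equation}\label{crossR}
\delta R^{d-2}\int_0^t\mathbf 1_{\{\beta_\tau\ge\beta_*\}}\,\beta_\tau\,\psi(-aR^2\beta_\tau/2)\,d\tau\ge c\,a .
\end{equation}
\end{pro}
\begin{proof}
Let $t_*=\min(t,\inf\{\tau:\beta_\tau\ge\beta_*\})$ and $\nu_\tau=\psi(\beta_\tau(W-U))\le1$. We first claim that
\begin{equation}\label{deficit}
\int(\nu_{t_*}-\rho_{t_*})_+\le a/4 .
\end{equation}
This is clear if $t_*=0$. Otherwise, for $\tau\le t_*$, the function $\mu_\tau=\psi(-\beta_\tau U)$ is well defined and at most $1+X$, by (c) and \eqref{betastar}. Its residual is $\pa_\tau\mu$, which is nonnegative on $\{U<0\}$ and nonpositive elsewhere. As $\{U<0\}\subset\{|x|\le R_0\}$, Lemma~\ref{l:comp} gives
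\[
\int(\mu_{t_*}-\rho_{t_*})_+\le\int_{\{U<0\}}(\mu_0-1)+\int_{\{U<0\}}(\mu_{t_*}-\mu_0)\le X(2R_0)^d=\frac a4 .
\]
Since $\nu\le\mu$, the claim follows.

On $[t_*,t]$ we apply Lemma~\ref{l:comp} to $\nu$. We have $\pa_\tau\nu\le0$ everywhere and $\nu=1$ on $\Pi$. By \eqref{resid} and \eqref{deficit},
\[
a-\rho_t(\Pi)\le\int(\nu_t-\rho_t)_+\le\frac a4+\int_{t_*}^t\beta_\tau\Phi_W(\beta_\tau)\,d\tau .
\]
As $\delta\rho_t(\Pi)\le\err(t)\le a\delta/2$, we obtain \eqref{cross}.

Now take $W=-2\delta\chi(|x|/R)$, which satisfies the hypotheses. Its gradient is supported in the shell $R\le|x|\le2R$. Because $aR^2\ge4\delta$, on this shell $U-W$ is a nondecreasing function of $|x|$ and is at least $aR^2/2$. Thus both the supremum and the radial variation of $\psi(b(W-U))$ on the shell are at most $\psi(-abR^2/2)$. The product rule gives $\Phi_W(b)\le C\delta R^{d-2}\psi(-abR^2/2)$, and \eqref{crossR} follows.
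\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
For $d\ge4$, both assertions are contained in Proposition~\ref{p:needle}. For $d\le3$, assertion (i) is Proposition~\ref{p:wells}. For (ii), take $U=U_{1/2,a,\delta}$, with a small constant $a$ depending on $d$ and with $\delta=2\eps/a$. We have $\beta_*\ge\varphi'(2)/(2\delta)$. Inequality \eqref{crossR} with $R=a/2$, followed by \eqref{psiint}, gives
\[
c\le\delta\,s(t)\,\psi(-a^3\beta_*/8)\le C\delta^2s(t).
\]
This completes the proof.\qed

\begin{remark}[Simulated annealing]
If $\varphi'=\ln$, then $\psi=\exp$ and $\beta_*\ge c\,\eps^{-1}\ln(1/\eps)$ in the last example. For nondecreasing schedules and small $\eps$, \eqref{crossR} then yields $t\ge\exp(c\,\eps^{-1}\ln(1/\eps))$.
\end{remark}

\section{The exact complexity for power-like penalizations}

\subsection{Main results}
For $0<m<1<q$, let $\varphi_{m,q}$ be the admissible penalization defined by
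\[
\varphi_{m,q}'(r)=\frac{r^{m-1}-1}{m-1}\quad(0<r\le1),\qquad\varphi_{m,q}'(r)=\frac{r^{q-1}-1}{q-1}\quad(r\ge1).
\]
We associate with it the exponents
\[
p:=\frac1{1-m},\qquad\sigma:=1+\frac{(q-1)d}2,\qquad\kappa:=1+\sigma(p-1)+\Big(\frac d2-1-p\Big)_+ .
\]
Note that
\begin{equation}\label{psipower}
\psi(-u)=(1+u/p)^{-p}\le(p/u)^p\qquad(u>0).
\end{equation}
For $\eps\in(0,1]$ put
\[
\cR(\eps):=\begin{cases}1&\text{if }d<2p+2,\\ 1+\ln(1/\eps)&\text{if }d=2p+2,\\ \eps^{p+1-d/2}&\text{if }d>2p+2,\end{cases}
\qquad\qquad\cT(\eps):=\eps^{-1-\sigma(p-1)}\,\cR(\eps).
\]
Thus $\cT(\eps)=\eps^{-\kappa}$, except for a logarithmic factor when $d=2p+2$.

\begin{theorem}[Matching upper and lower bounds]\label{t:exact}
Let $d\ge1$ and $\varphi=\varphi_{m,q}$, with $0<m<1$ and $q\ge1+m$. There are $K,C,c>0$, depending only on $d,m,q$, with the following properties.
\begin{enumerate}[(i)]
\item Define $\eps_t\in(0,1]$ by $\cT(\eps_t)=1+t/K$, and let $\beta_t=\eps_t^{-\sigma}$. Then
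\[
\err(t)\le C\eps_t\qquad\text{for all }U\in\cC\text{ and }t\ge0 .
\]
In particular, for $\eps\in(0,1]$, the error stays below $\eps$ after a time $t$ such that $t\le C\cT(\eps)$ and $s(t)\le C\eps^{-\sigma}\cT(\eps)$.
\item For every small enough $\eps$ there is a smooth $U\in\cC$ such that, for every nondecreasing schedule, $\err(t)\le\eps$ implies $t\ge c\,\cT(\eps)$ and $s(t)\ge c\,\eps^{-\sigma}\cT(\eps)$.
\end{enumerate}
\end{theorem}

When $d\ne2p+2$, the schedule in (i) is $\beta_t=(1+t/K)^{\sigma/\kappa}$ and the rate is $t^{-1/\kappa}$. For $d=1$ and $q=2$ we have $\sigma=3/2$ and $\kappa=(2+m)/(2-2m)$, which gives the formulas of the introduction. For $q=2$ and any $d$, the exponent of the gradient time satisfies $\kappa+\sigma\ge(p+1)d/2>d$.

\begin{corollary}[The universal exponents are optimal]\label{c:opt}
For every $d\ge1$ and $\eta>0$, there are an admissible penalization and an increasing schedule with the following property. For all $U\in\cC$ and $\eps\in(0,1]$, the error stays below $\eps$ after a time $t$ such that
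\[
t\le C\eps^{-\max(1,d/2-1)-\eta}\qquad\text{and}\qquad s(t)\le C\eps^{-\max(2,d/2)-\eta}.
\]
\end{corollary}

So far the hard potential changes with the accuracy. The last result removes this dependence.

\begin{theorem}[One potential for all accuracies]\label{t:single}
For every $d\ge1$ there is $U_*\in\cC$ such that, for every admissible $\varphi$ and every nondecreasing schedule,
\[
\limsup_{t\to+\infty}\,t^{\eta}\err(t)=+\infty\qquad\text{for all }\eta>1/\kappa_*.
\]
If $\varphi=\varphi_{m,q}$ with $0<m<1<q$, the same holds for all $\eta>1/\kappa$.
\end{theorem}

\subsection{Some estimates}
In this subsection $\varphi=\varphi_{m,q}$, the schedule is nondecreasing with $\beta_0\ge1$, and $\min U=0$. By Taylor's formula, $U\le d/8$ and $|\na U|^2\le2U$. It follows that
\begin{equation}\label{growth}
U(x)\le2U(x')+|x-x'|^2\qquad(x,x'\in M).
\end{equation}
We use three standard inequalities for Lipschitz functions, see \cite{mazya}. If $Q$ is a cube of side $h$ and $v_Q$ is the mean of $v$ over $Q$, then
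\begin{equation}\label{poincare}
\int_Q|v-v_Q|\le Ch\int_Q|\na v| .
\end{equation}
If $\gamma\in(0,1)$ and $\gamma\ge1-2/d$, then
\begin{equation}\label{sobolev}
\Big(h^{-d}\int_Q|v-v_Q|^{2/\gamma}\Big)^{\gamma}\le C_\gamma\,h^{2-d}\int_Q|\na v|^2 .
\end{equation}
Finally, if $\ell(v\ne0)\le1/2$, the Faber--Krahn inequality on $M$ reads
\begin{equation}\label{faber}
\int v^2\le C\,\ell(v\ne0)^{2/d}\int|\na v|^2 .
\end{equation}

\paragraph{The mass above a level}
The function $\psi(\beta_t(\lambda-U))$ is the equilibrium profile which fills the landscape up to the level $\lambda$. We follow the mass in excess of it,
\[
E_t(\lambda):=\int\big(\rho_t-\psi(\beta_t(\lambda-U))\big)_+\in[0,1],\qquad\lambda>0 .
\]
Directly from the definition,
\begin{equation}\label{tail}
\rho_t(U>2\lambda)\le E_t(\lambda)+\psi(-\beta_t\lambda).
\end{equation}

\begin{lem}[Evolution of the excess mass]\label{l:excess}
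Let $t_0\le t_1$, $b=\beta_{t_0}$ and $\lambda>0$.
\begin{enumerate}[(i)]
\item If $\lambda\ge\max U$, then $E_t(\lambda)=0$ for all $t$.
\item $E_{t_1}(2\lambda)\le E_{t_0}(\lambda)+\psi(-b\lambda)$.
\item Define
\begin{equation}\label{gv}
g_t:=\varphi'(\rho_t)+\beta_t(U-3\lambda),\qquad v_t:=\min\Big(1,\frac{(g_t+2b\lambda)_+}{b\lambda}\Big).
\end{equation}
Then
\[
b\lambda\int_{t_0}^{t_1}\!\!\int\rho_t|\na v_t|^2\,dt\le E_{t_0}(\lambda)+\psi(-b\lambda).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For constants $k$ and $H$, let $\nu^k_t=\psi(k+\beta_t(H-U))$. By \eqref{resid} its residual is $\pa_t\nu^k$. Where $U\le H$, the function $\nu^k$ is nondecreasing in time. Elsewhere it is nonincreasing and at most $\psi(k)$. Therefore
\begin{equation}\label{loss}
\int_{t_0}^{t_1}\!\!\int(\pa_t\nu^k)_-\,dt\le\psi(k).
\end{equation}
For (i), apply Lemma~\ref{l:comp} with $k=0$ and $H=\lambda$; here $\nu^k_0\ge1$ and $\pa_t\nu^k\ge0$.

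For (ii), take $k=-b\lambda$ and $H=2\lambda$. Then $\nu^k_{t_0}=\psi(b(\lambda-U))$ and $\nu^k_{t_1}\le\psi(\beta_{t_1}(2\lambda-U))$. Lemma~\ref{l:comp} and \eqref{loss} give the result.

For (iii), take $H=3\lambda$, so that $\{\rho>\nu^k\}=\{g>k\}$, and set
\[
F(t)=\frac1{b\lambda}\int_{-2b\lambda}^{-b\lambda}\int(\rho_t-\nu^k_t)_+\,dk .
\]
The mean of $\mathbf 1_{\{g>k\}}$ over this range of $k$ is $v$. Since $\pa_t\rho=\dive(\rho\na g)$, we have $\int v\,\pa_t\rho=-b\lambda\int\rho|\na v|^2$. Hence
\[
F'(t)\le-b\lambda\int\rho|\na v|^2+\frac1{b\lambda}\int_{-2b\lambda}^{-b\lambda}\int(\pa_t\nu^k)_-\,dk .
\]
Integrate in time and use \eqref{loss}, $F(t_1)\ge0$ and $F(t_0)\le E_{t_0}(\lambda)$.
\end{proof}

\paragraph{From dissipation to volume}
For $0<\lambda\le d$, divide $M$ into cubes of side $h=1/\lceil\sqrt{d/\lambda}\,\rceil$, so that $\frac12\sqrt{\lambda/d}\le h\le\sqrt{\lambda/d}$. Let $Q_*$ be one of these cubes containing a minimizer of $U$. On $Q_*$ we have $U\le dh^2/2\le\lambda/2$.

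\begin{lem}[A capacity estimate]\label{l:cap}
Let $\gamma$ be as in \eqref{sobolev}. There are $c_0,C>0$, depending only on $d,p,\gamma$, such that the following holds whenever $0<\eps\le1$ and $\eps\le\lambda\le d$. Let $v:M\to[0,1]$ be Lipschitz and vanish on at least half of $Q_*$, and put
\[
D:=\int\frac{|\na v|^2}{(\lambda+U)^p},\qquad A:=\{v=1,\ U\le144\lambda\}.
\]
If $D\,\cR(\eps)\le c_0$, then $\big(\ell(A)/\lambda^{d/2}\big)^\gamma\le C\lambda^{p+1-d/2}D$.
\end{lem}
\begin{proof}
Let $Q$ be a cube of the partition meeting $\{U\le144\lambda\}$, and let $x_Q$ be its centre. By \eqref{growth},
\begin{equation}\label{weight}
\lambda+U(x)\le C(h+|x-x_Q|)^2\qquad(x\in M).
\end{equation}
We also have
\[
|v_Q-v_M|\le C\int|\na v|\,(h+|x-x_Q|)^{1-d}.
\]
For $d=1$ this is immediate. For $d\ge2$, let $Q_i$ be the cube of centre $x_Q$ and side $\min(2^ih,1)$. By \eqref{poincare}, $|v_{Q_i}-v_{Q_{i+1}}|\le C(2^ih)^{1-d}\int_{Q_{i+1}}|\na v|$ as long as $2^ih<1$, and it suffices to sum over $i$.

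The Cauchy--Schwarz inequality, \eqref{weight} and $c\sqrt\eps\le h\le1$ now give
\[
|v_Q-v_M|^2\le CD\int_0^{\sqrt d}(h+r)^{2p+1-d}\,dr\le CD\,\cR(\eps).
\]
If $c_0$ is small, $|v_Q-v_M|\le1/8$ for all these cubes, among which is $Q_*$. Since $v_{Q_*}\le1/2$, we get $v_Q\le3/4$. Thus $v-v_Q\ge1/4$ on $A\cap Q$, and \eqref{sobolev} and \eqref{weight} yield
\[
\big(\ell(A\cap Q)/h^d\big)^\gamma\le Ch^{2-d}\lambda^p\int_Q\frac{|\na v|^2}{(\lambda+U)^p}.
\]
Sum over $Q$, using the subadditivity of $u\mapsto u^\gamma$.
\end{proof}

\paragraph{From volume to mass}
The high-density branch of $\varphi$ prevents concentration on very small sets.

\begin{lem}[Non-concentration]\label{l:conc}
Let $\theta>1$ and $\theta'=\theta/(\theta-1)$. There is $C$, depending only on $d,q,\theta$, such that for all $t\ge0$ and all measurable $A\subset M$,
\[
\rho_t(A)\le C\big(\beta_t^{d/(2\sigma)}\ell(A)\big)^{1/\theta'} .
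\]
\end{lem}
\begin{proof}
Put $Y=\int\rho^\theta$ and $k=(Y/2)^{1/(\theta-1)}$. Integration by parts gives
\[
Y'=(\theta-1)\beta_t\int\rho^\theta\Delta U-\theta(\theta-1)\int\rho^{\theta-2}P'(\rho)|\na\rho|^2 .
\]
Assume that $k\ge4$, and let $f=(\rho^\xi-(k/2)^\xi)_+$ with $\xi=(\theta+q-1)/2$. The set $\{f\ne0\}$ has measure at most $2/k\le1/2$, and $P'(\rho)=\rho^{q-1}$ on it. Hence $Y'\le C\beta_tY-c\int|\na f|^2$. Moreover $\int_{\{\rho\le k\}}\rho^\theta\le k^{\theta-1}=Y/2$. By \eqref{faber},
\[
\int|\na f|^2\ge ck^{2/d}\int_{\{\rho>k\}}\rho^{\theta+q-1}\ge ck^{2/d+q-1}\,Y=ck^{2\sigma/d}\,Y .
\]
So $Y'\le0$ whenever $k\ge\max(4,C\beta_t^{d/(2\sigma)})$. This threshold is nondecreasing in $t$, and $k<1$ at time $0$. Therefore $k\le C\beta_t^{d/(2\sigma)}$ at all times. H\"older's inequality, $\rho_t(A)\le Y^{1/\theta}\ell(A)^{1/\theta'}$, concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact} and its corollary}

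\paragraph{The upper bound}
Assume $\min U=0$ and set $\alpha:=p\sigma>p$. We first choose $\gamma$ as in \eqref{sobolev} so that $(1-\gamma)(\alpha+d/2)>p$. If $d\le2$, any small $\gamma>0$ will do. If $d\ge3$, we take $\gamma=1-2/d$ and use $q\ge1+m$:
\[
(1-\gamma)(\alpha+d/2)=\frac{2p}d+p(q-1)+1>pm+1=p .
\]
We then choose $\theta$ so large that
\begin{equation}\label{expo}
p-(1-\gamma)d/2\le\alpha(1-\gamma\theta').
\end{equation}
Let $t_n$ be the time at which $\eps_t=2^{-n}$. We shall choose $N\ge12d$, and then $K$, so that
\begin{equation}\label{induction}
E_{t_n}(\lambda)\le\big(N2^{-n}/\lambda\big)^\alpha\qquad\text{for all }n\ge0\text{ and }\lambda>0 .
\end{equation}
For $n=0$ this follows from $E\le1$ and Lemma~\ref{l:excess}(i). Assume \eqref{induction} at rank $n$. Fix $\lambda>0$ and write
\[
\eps=2^{-n},\qquad b=\beta_{t_n}=\eps^{-\sigma},\qquad y=\Big(\frac{N\eps}{12\lambda}\Big)^\alpha .
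\]
We must show that $E_{t_{n+1}}(6\lambda)\le y$. This is clear if $y\ge1$ or $\lambda\ge d$, so assume $N\eps/12<\lambda<d$. In particular $\lambda\ge\eps$ and $b\lambda\ge1$. In Steps 1 to 3, the constants $c$ and $C$ do not depend on $N$ or $K$.

\smallskip\noindent
\emph{Step 1: choice of $N$.} Let $h$ and $Q_*$ be as in Lemma~\ref{l:cap}. By \eqref{psipower} and $\lambda<d$,
\[
\psi(-b\lambda)\le p^p\eps^\alpha\lambda^{-p}\le C(\eps/\lambda)^\alpha\le CN^{-\alpha}y .
\]
Also $\varphi'(2h^{-d})\le C\lambda^{1-\sigma}=Cb\lambda(\eps/\lambda)^\sigma\le CN^{-\sigma}b\lambda$. We fix $N$ so large that
\begin{equation}\label{choiceN}
\psi(-b\lambda)\le y/9\qquad\text{and}\qquad\varphi'(2h^{-d})\le b\lambda/2 .
\end{equation}

\smallskip\noindent
\emph{Step 2: a time of small dissipation.} Define $g_t$ and $v_t$ by \eqref{gv} on $[t_n,t_{n+1}]$, where $b\le\beta_t\le2^\sigma b$. By Markov's inequality, $\rho_t\le2h^{-d}$ on at least half of $Q_*$. There $g_t\le b\lambda/2-5\beta_t\lambda/2\le-2b\lambda$, that is, $v_t=0$.

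Wherever $v_t>0$ we have $\varphi'(\rho_t)\ge-\beta_tU$. By \eqref{psipower} and $b\lambda\ge1$, this implies
\[
\rho_t\ge c\,b^{-p}(\lambda+U)^{-p}.
\]
Since $\cT(\eps/2)\ge2\cT(\eps)$, we have $t_{n+1}-t_n\ge K\cT(\eps)=K\eps^{-1}b^{p-1}\cR(\eps)$. By the induction hypothesis, $E_{t_n}(\lambda)\le12^\alpha y$. Lemma~\ref{l:excess}(iii) and \eqref{choiceN} thus provide a time $t\in[t_n,t_{n+1}]$ at which
\begin{equation}\label{Dsmall}
D=\int\frac{|\na v_t|^2}{(\lambda+U)^p}\le\frac{Cb^p\,y}{b\lambda\,(t_{n+1}-t_n)}\le\frac CK\,\frac{y\,\eps}{\lambda\,\cR(\eps)} .
\end{equation}

\smallskip\noindent
\emph{Step 3: choice of $K$.} By \eqref{Dsmall}, $D\,\cR(\eps)\le C/K$. For large $K$, Lemma~\ref{l:cap} therefore applies to $A=\{v_t=1,\ U\le144\lambda\}$. Using $\cR(\eps)\ge\eps^{p+1-d/2}$ and then \eqref{expo}, we find
\[
\Big(\frac{\ell(A)}{\eps^{d/2}}\Big)^\gamma\le\frac CK\,y\Big(\frac\lambda\eps\Big)^{p-(1-\gamma)d/2}\le\frac CK\,y\Big(\frac\lambda\eps\Big)^{\alpha(1-\gamma\theta')}=\frac{C_N}K\,y^{\gamma\theta'},
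\]
where $C_N$ depends only on $N,d,m,q$. Since $\beta_t^{d/(2\sigma)}\le(2/\eps)^{d/2}$, Lemma~\ref{l:conc} gives $\rho_t(A)\le C(C_N/K)^{1/(\gamma\theta')}y$. We fix $K$, independently of $n$, $\lambda$ and $U$, so that $\rho_t(A)\le y/3$.

\smallskip\noindent
\emph{Step 4: end of the induction.} The integrand of $E_t(3\lambda)$ is at most $\rho_t$. It vanishes unless $g_t>0$, in which case $v_t=1$. Hence $E_t(3\lambda)\le\rho_t(A)+\rho_t(U>144\lambda)$. Applying Lemma~\ref{l:excess}(ii), then \eqref{tail}, then Lemma~\ref{l:excess}(ii) again, we obtain
\begin{align*}
E_{t_{n+1}}(6\lambda)&\le E_t(3\lambda)+\psi(-b\lambda)\\
&\le\rho_t(A)+E_t(72\lambda)+2\psi(-b\lambda)\\
&\le\rho_t(A)+E_{t_n}(36\lambda)+3\psi(-b\lambda)\ \le\ \frac y3+3^{-\alpha}y+\frac y3\ \le\ y .
\end{align*}
This proves \eqref{induction}.

Now let $t\in[t_n,t_{n+1}]$ be arbitrary. By \eqref{tail} and Lemma~\ref{l:excess}(ii), we have $\rho_t(U>4\lambda)\le E_{t_n}(\lambda)+2\psi(-b\lambda)$ for all $\lambda>0$. Since $\alpha>1$, \eqref{induction} and \eqref{psiint} give
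\[
\err(t)=4\int_0^\infty\rho_t(U>4\lambda)\,d\lambda\le\frac{4\alpha}{\alpha-1}N\eps+\frac{8P(1)}b\le C\eps_t .
\]
The last sentence of (i) follows, because $t\le K\cT(\eps_t)$ and $s(t)\le t\beta_t$.

\paragraph{The lower bound}
Let $U$ have an $(a,\delta)$-crater, let the schedule be nondecreasing, and assume $\err(t)\le a\delta/2$. Put
\[
I:=\int_0^t\mathbf 1_{\{\beta_\tau\ge\beta_*\}}\beta_\tau^{1-p}\,d\tau,\qquad\text{so that}\qquad t\ge\beta_*^{p-1}I,\qquad s(t)\ge\beta_*^pI .
\]
By \eqref{betastar}, $\beta_*\ge cX^{q-1}/\delta\ge c\,a^C\delta^{-\sigma}$. By \eqref{crossR} and \eqref{psipower}, $I\ge c\,a^{1+p}\delta^{-1}R^{2p+2-d}$. We take $R=a/2$ if $d\le2p+2$, and $R=2R_0$ otherwise. This gives
\begin{equation}\label{lowerpower}
t\ge c\,a^C\delta^{-\kappa},\qquad s(t)\ge c\,a^C\delta^{-\kappa-\sigma}.
\end{equation}
Choose $U=U_{1/2,a,\delta}$, with a small constant $a$ depending on $d$ and with $\delta=2\eps/a$. Then \eqref{lowerpower} proves (ii) when $d\ne2p+2$.

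When $d=2p+2$, we gain the logarithm by spreading $\na W$ over all scales. Writing $r=|x|$, let
\[
\zeta(r)=\chi(2r/a)-\chi\big(r/(2R_0)\big),\qquad W(r)=-\eta\int_r^\infty\zeta(u)\,\frac{du}u,
\]
where $\eta$ is determined by $W(0)=-2\delta$. The function $\zeta\ge0$ is supported in $[2R_0,a]$, equals $1$ on $[4R_0,a/2]$, and has total variation $2$. So $W$ satisfies the hypotheses of Proposition~\ref{p:crater}, and $\eta\le C\delta/\ln(1/\delta)$ for small $\delta$. Up to the area of the unit sphere, $\Phi_W(b)$ is the total variation of the radial flux
\[
r^{d-1}W'(r)\,\psi\big(b(W-U)\big)=\eta\Big(\frac pb\Big)^p\frac{\zeta(r)}{(a+\omega(r))^p},\qquad\omega(r):=\frac{p/b-\delta-W(r)}{r^2}.
\]
Let $b\ge\beta_*$; for small $\delta$ this implies $b\ge1/\delta$. On $[2R_0,a]$ we then have $\omega\ge-a/4$ and $|\omega'(r)|\le C\delta/r^3$. The total variation of $\omega$ is thus at most $C\delta/R_0^2=Ca$, and $\Phi_W(b)\le C\eta\,b^{-p}$. By \eqref{cross}, $I\ge c\,\delta^{-1}\ln(1/\delta)$, which completes the proof of Theorem~\ref{t:exact}.\qed

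\paragraph{Proof of Corollary \ref{c:opt}}
Take $q=1+m$. As $m\to0$, both $p$ and $\sigma$ tend to $1$, so that $\kappa\to\kappa_*$ and $\kappa+\sigma\to\kappa_*+1=\max(2,d/2)$. It remains to apply Theorem~\ref{t:exact}(i) with $m$ small enough. For the bound on $t$ alone one may keep $q=2$, since $\kappa\to\kappa_*$ in that case too.\qed

\subsection{Proof of Theorem \ref{t:single}}
We place each crater on the floor of the previous one. Let $r_1=1/2$ and $\delta_0=1$. Given $r_n$, choose $a_n\le2^{-n}/C_d$ satisfying \eqref{asmall} with $r=r_n$, and set
\[
\delta_n=\min\big(a_n^3/64,\ e^{-1/a_n},\ \delta_{n-1}/2\big),\qquad r_{n+1}=\tfrac12\sqrt{\delta_n/a_n}.
\]
Let $U_n=U_{r_n,a_n,\delta_n}$ be given by \eqref{block}. Its Hessian is bounded by $2^{-n}$, so that $U_*:=\sum_{n\ge1}U_n$ belongs to $\cC$.

Fix $n$. For $j<n$, the function $U_j+\delta_j$ is nonnegative and vanishes on $\{|x|\le r_n\}$. For $j>n$, the function $U_j$ vanishes outside $\{|x|\le r_{n+1}\}$. Moreover $\delta_n\le\sum_{j\ge n}\delta_j\le2\delta_n$. It follows that $U_*+\sum_{1\le j<n}\delta_j$ has an $(a_n,\delta_n)$-crater. The additive constant changes neither the dynamics nor the error.

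Let $\varphi$ be admissible and assume $\err(t)\le a_n\delta_n/2$. By \eqref{psiint}, the integrand in \eqref{crossR} is at most $2P(1)/(a_nR^2)$. Hence $t\ge c\,a_n^2\delta_n^{-1}R^{4-d}$. Taking $R=a_n/2$ if $d\le4$, and $R=2\sqrt{\delta_n/a_n}$ otherwise, we get
\[
t\ge c\,a_n^C\delta_n^{-\kappa_*},
\]
with $c$ and $C$ independent of $n$. At the time $\tau_n=\frac c2\,a_n^C\delta_n^{-\kappa_*}$ we therefore have $\err(\tau_n)>a_n\delta_n/2$. Since $a_n\ge1/\ln(1/\delta_n)$, both $\tau_n$ and $\tau_n^\eta\err(\tau_n)$ tend to infinity when $\eta\kappa_*>1$.

For $\varphi=\varphi_{m,q}$, the same argument applies with $\kappa$ in place of $\kappa_*$, by \eqref{lowerpower}, whose proof used only $0<m<1<q$.\qed

\begin{remark}[On reheating]
We do not know whether schedules which are not monotone can beat the lower bound of Theorem~\ref{t:exact}(ii), or that of Theorem~\ref{t:lower}(ii) when $d\le3$. They cannot beat Theorem~\ref{t:lower}(i).
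\end{remark}

\end{document}
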